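# Exact Tip Tracking of an Elasto-Flexible Cable with a Single UAV Can Require Doubly Exponential Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cable made of $n$ point masses and Hookean springs, hanging from a quadrotor, is differentially flat, with the tip position and the yaw as flat outputs. This work asks how much thrust the flat parametrization can demand when the output derivatives are bounded and the cable stays taut. For maneuvers on a short time scale $\tau$, the linearized model suggests a thrust of order $\tau^{-2n}$. For every $n\ge2$ and all cable parameters, we construct finely tuned hover-to-hover maneuvers whose exact tracking requires a peak thrust of order $\tau^{-2^n}$ as $\tau\to0$. Their $r$-th derivatives are $O(\tau^{-r})$, and no tension ever falls below the weight of the tip. Conversely, under such bounds the exponent is at most $(1+\sqrt2)^n+1$. Finally, for parameters in a fixed compact range, a single fifth-order polynomial demands a thrust of $2^{2^n}$ for every $n$, on an $n$-dependent time interval where the cable is taut.

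## I. Introduction and Related Work

Differential flatness [2] is a standard tool for planning the motion of Uncrewed Aerial Vehicles (UAVs). One designs a smooth output trajectory, keeps its derivatives small, and recovers the inputs by differentiation [3]. Gabellieri, Teeuwen, Shen, and Franchi [1] proved that this is possible for a large class of quadrotors carrying discretized elastic cables, provided that no spring force vanishes. They also observed that each additional mass adds further differentiations of nonlinear functions.

It is natural to seek a quantitative version of their theorem, in which bounds on the output derivatives and a positive margin on the tensions give a useful bound on the thrust. This work determines how good such a bound can be. We first review the closest results.

*1) Flexible inextensible cables:* Flatness was used for towed cables in [4], and was proved for quadrotors carrying chains of rigid links in [5], [6]. For the linearized continuous heavy chain, the parametrization uses distributed delays and advances [8].

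*2) Flexible and extensible cables:* The mass-spring model considered here was shown to be flat for two quadrotors in [7], and for the larger class in [1]. Predictive control of a continuum cable is studied in [9]. To our knowledge, no worst-case growth rate has been established for the flat parametrization of these models.

*3) Singularities of flat outputs:* Points where a flat parametrization breaks down are studied in [10]. The motions constructed here stay at least as far from zero tension as the hovering cable does.

*4) Growth of inputs:* For a linear system, the cost of a fast maneuver is a power of its duration, with an exponent at most linear in the state dimension [11]. In real algebraic geometry, exponents that are exponential in the dimension arise from chains of equations that repeatedly raise a variable to a power; see, e.g., [12]. We borrow that idea and show that a cable can perform such repeated squaring.

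The contributions concern one quadrotor with a hanging cable of $n$ masses.

- For all parameters, there are uniformly taut hover-to-hover maneuvers on the time scale $\tau$ whose exact tracking needs a thrust of order $\tau^{-2^n}$ as $\tau\to0$. Arbitrarily close paths need only $\tau^{-2n}$ (Result 1).
- For parameters in a fixed compact range, one polynomial trajectory needs a thrust of $2^{2^n}$ for every $n$. Here tautness is proved only on a time interval containing the large thrust (Result 2).
- Bounds on the output derivatives and a tension margin always limit the exponent to $(1+\sqrt2)^n+(1-\sqrt2)^n$ (Result 3).

## II. Model

We consider the systems called $(b_1)$ in [1]. There are $n\ge2$ point masses $m_i>0$ at positions $p_i\in\mathbb R^3$, with viscous coefficients $c_i\ge0$. The first mass is the free tip, and $y=p_1$. Gravity is $-ge_3$ with $g>0$. Units are fixed once and for all.

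Spring $i$ joins masses $i$ and $i+1$. It has stiffness $k_i>0$ and rest length $l_i>0$, and exerts on mass $i$ the force

$$f_i=k_i\big(\|p_{i+1}-p_i\|-l_i\big)\,N(p_{i+1}-p_i),\qquad N(v):=v/\|v\|.$$

It is *taut* if it is longer than $l_i$, and its tension is then $\|f_i\|$.

The last mass is attached to the center of mass of the quadrotor. We include the quadrotor's mass in $m_n$, set $c_n=0$, and denote the thrust vector by $f_n$. With $f_0=0$ and $q_i=N(f_i)$, taut motions satisfy

$$f_i=f_{i-1}+m_i(\ddot p_i+ge_3)+c_i\dot p_i,\qquad 1\le i\le n, \tag{1}$$

$$p_{i+1}=p_i+f_i/k_i+l_iq_i,\qquad 1\le i<n. \tag{2}$$

Starting from $p_1=y$, these equations give $f_1,p_2,f_2,\dots,f_n$ in turn. This is the flat parametrization of [1], written for stretched springs. Where $f_n\neq0$, the attitude and the torques follow from $f_n$ and the yaw [3].

Suppose that a smooth $y$ starts from hover and that (1)–(2) produce nonvanishing forces. Then every motion that starts from hover and tracks $y$ exactly has these forces. Indeed, the spring law only allows $p_{i+1}-p_i=f_i/k_i\pm l_iq_i$, and continuity fixes the sign. A lower bound on $\|f_n\|$ therefore applies to every controller that achieves exact tracking.

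For the linearization at hover, $f_n$ is a constant plus a linear combination of $\dot y,\dots,y^{(2n)}$. Outputs with $y^{(r)}=O(\tau^{-r})$ then need a thrust $O(\tau^{-2n})$.

We write $A\lesssim B$ for $A\le CB$ with a constant $C$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. We repeatedly use the following consequence of the chain rule and the homogeneity of $N$. For $r\ge1$,

$$\Big\|\frac{d^r}{dt^r}N(f)\Big\|\lesssim\sum_{\substack{a_1+\dots+a_s=r\\ a_j\ge1}}\ \prod_{j=1}^s\frac{\|f^{(a_j)}\|}{\|f\|}. \tag{3}$$

## III. Frequency Squaring Along the Cable

Suppose that $f_i$ varies at frequency $\omega$, has amplitude $\omega^2$, and passes the origin at a distance of order $\omega$. The spring is strongly stretched, yet its direction turns at frequency $\omega^2$. The terms $l_i\ddot q_i$ and $\ddot f_i/k_i$ in $\ddot p_{i+1}$ are then both of order $\omega^4$, and they can be made to nearly cancel at one instant. This puts $f_{i+1}$ in the same situation, with $\omega^2$ in place of $\omega$.

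This section proves that one scalar parameter suffices to arrange all these cancellations. We work in a vertical plane, identified with $\mathbb R^2$.

### A. The Turning Profile

If a force moves uniformly on a line that misses the origin, its direction is, up to an isometry and an affine change of time,

$$Q(\sigma)=\frac{(\sigma,1)}{\sqrt{1+\sigma^2}}.$$

**Lemma 1.**

(i) For each $r\ge1$, $\|Q^{(r)}(\sigma)\|\asymp(1+|\sigma|)^{-r-1}$ on $\mathbb R$. For even $r\ge2$, $N(Q^{(r)}(\sigma))\to(0,1)$ as $\sigma\to\pm\infty$.

(ii) $Q''$ is injective on $\mathbb R$.

(iii) For each $r\ge2$, $Q^{(2r)}(\sigma)\cdot Q'''(\sigma)\ne0$ for all sufficiently small $\sigma\neq0$.

*Proof.* Let $z=(1+\sigma^2)^{-1/2}$, so that $Q^{(r)}=(\sigma z^{(r)}+rz^{(r-1)},\,z^{(r)})$.

1. If $Q^{(r)}$ vanishes at a point, so do $z^{(r)}$ and $z^{(r-1)}$. Differentiating $(1+\sigma^2)z'+\sigma z=0$ gives
$$(1+\sigma^2)z^{(r)}+(2r-1)\sigma z^{(r-1)}+(r-1)^2z^{(r-2)}=0.$$
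Descending in $r$ gives $z=0$, which is impossible. At $\pm\infty$ we have $Q=(\pm1,1/|\sigma|)+O(\sigma^{-2})$. This is a convergent expansion in $1/\sigma$, so it can be differentiated. This proves (i).

2. We have
$$Q''=\frac{(-3\sigma,\ 2\sigma^2-1)}{(1+\sigma^2)^{5/2}},\qquad \|Q''\|^2=\frac{1+4\sigma^2}{(1+\sigma^2)^4}.$$
The norm strictly decreases with $|\sigma|$, and the first component determines the sign of $\sigma$. This proves (ii).

3. Near zero, $Q^{(2r)}=z^{(2r)}(0)\,((2r+1)\sigma,1)+O(\sigma^2)$ and $Q'''=(-3,9\sigma)+O(\sigma^2)$. Their product is $-6(r-1)z^{(2r)}(0)\sigma+O(\sigma^2)$, and $z^{(2r)}(0)\ne0$. ∎

### B. Trajectory Generation

Consider an infinite sequence of parameters with $m_i,k_i,l_i\in[1/\Lambda,\Lambda]$ and $c_i,g\in[0,\Lambda]$, and set $l_0=1$. A finite cable can be completed to such a sequence without affecting $f_1,\dots,f_n$. In this subsection, implied constants depend only on $\Lambda$.

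Let $Q^\circ$ be either $Q$ or its Taylor polynomial of degree five at zero. For $|t|\le1/(2\omega_0)$, take

$$y(t)=Q^\circ(\omega_0t)+\tfrac12\lambda\,(\omega_0t)^2\,(\mu_0,1). \tag{4}$$

The parameter to be tuned is $\lambda$. Put $P_0=(Q^\circ)''$ and $P_j=Q''$ for $j\ge1$. Each of these functions has the expansion

$$P(\sigma)=\big(-3\sigma+\tfrac{15}2\sigma^3,\ -1+\tfrac92\sigma^2\big)+O(\sigma^4).$$

For small $\mu$, the map $(\sigma,\lambda)\mapsto P(\sigma)+\lambda(\mu,1)$ is bi-Lipschitz near $(0,1)$. It has a unique zero $(\bar\sigma(\mu),\bar\lambda(\mu))$ there, and $\bar\sigma(\mu)=\mu/3+O(\mu^2)$.

The unit tangent and normal of $P$ are $(-1,3\sigma)+O(\sigma^2)$ and $(3\sigma,1)+O(\sigma^2)$, while $P''=(45\sigma,9)+O(\sigma^2)$. Hence the ratio of the tangential to the normal component of $P''$ at $\bar\sigma(\mu)$ is

$$G(\mu)=-\tfrac23\mu+O(\mu^2).$$

We choose a small absolute constant $\kappa\le1/16$, and then $\mu_*>0$ much smaller than $\kappa$. In particular, $|\mu|/2\le|G(\mu)|\le3|\mu|/4$ for $|\mu|\le\mu_*$.

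**Lemma 2.** There is $\omega_*=\omega_*(\Lambda)$ with the following property. For $\omega_0\ge\omega_*$ and $|\mu_0|\le\mu_*$, there are a value of $\lambda$, times $t_i$, frequencies $\omega_i$, matrices $U_i\in O(2)$, and numbers $|\mu_i|\le\mu_*$, $|\lambda_i-1|\le\kappa$, with $t_0=0$, $U_0=I$, $\lambda_0=\lambda$, such that the following hold for every $i\ge1$. Here $D_i=\{t\in\mathbb C:|t-t_i|\le1/(4\omega_i)\}$.

(a) $\omega_i\asymp\omega_{i-1}^2$, $\omega_i\ge\omega_{i-1}$, and $D_i\subset D_{i-1}$.

(b) On $D_{i-1}$, $\|\dot p_i\|\le\omega_{i-1}^{5/3}$, and each of $f_i$ and $m_i\ddot p_i$ is holomorphic and of the form

$$m_il_{i-1}\omega_{i-1}^2\,U_{i-1}\big[P_{i-1}(\sigma)+\lambda_{i-1}(\mu_{i-1},1)+R(\sigma)\big], \tag{5}$$

where $\sigma=\omega_{i-1}(t-t_{i-1})$ and $\|R\|\le\omega_{i-1}^{-1/3}$.

(c) $f_i(t_i)=T_iU_i(0,1)$ and $\dot f_i(t_i)=T_i\omega_iU_i(1,0)$, with $T_i\asymp\omega_{i-1}$. Moreover, $\|f_i\|\asymp\omega_{i-1}$ on $D_i\cap\mathbb R$.

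(d) Let $Q^\circ=Q$, and put $\bar\sigma_j=\bar\sigma(G^j(\mu_0))$, where $G^j$ is the $j$-th iterate. As $\omega_0\to\infty$, we have $\lambda\to\bar\lambda(\mu_0)$ and, for each fixed $j\ge0$,

$$\omega_j(t_{j+1}-t_j)\to\bar\sigma_j,\qquad U_j^{-1}U_{j+1}(1,0)\to N(Q'''(\bar\sigma_j)).$$

*Proof.* We construct nested compact intervals $I_0\supset I_1\supset\cdots$ of values of $\lambda$. The induction hypothesis is that, on $I_{i-1}$, statement (b) holds with data continuous in $\lambda$, and that $\lambda_{i-1}$ takes both values $1\pm\kappa$. For $i=1$ and $I_0=[1-\kappa,1+\kappa]$, this follows from (1) and (4), which give $R=O(1/\omega_0)$.

Write $\omega=\omega_{i-1}$ and $\epsilon=\omega^{-1/3}$. Let $\Psi$ be the bracket in (5) for $f_i$. By Cauchy's estimates, the first three derivatives of $R$ are $O(\epsilon)$ for $|\sigma|\le3/16$.

1. *Closest approach to the origin.* On $[-\kappa,\kappa]$, the function $\Psi\cdot\Psi'$ has derivative $9+O(\kappa)$. Its value at zero is $O(\mu_*+\epsilon)$. It therefore has a unique root $\sigma_*=O(\mu_*+\epsilon)$ in this interval, continuous in $\lambda$.

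   At this root, write
   $$\Psi'=\beta u,\qquad\Psi=\eta e,\qquad\Psi''=\gamma(\mu_iu+e),$$
   where $u,e$ are orthonormal, $\beta>0$, and $e$ is close to $(0,1)$. This defines $\mu_i$. We have $\beta=3+O(\kappa)$, $\gamma=9+O(\kappa)$, and
   $$\eta=\lambda_{i-1}-1+O(\mu_*+\epsilon).$$
   Thus $\eta$ takes a value below $-\kappa/2$ and a value above $\kappa/2$ on $I_{i-1}$.

2. *Choice of the next interval.* Define the continuous function
   $$\lambda_i=\frac{m_il_{i-1}\gamma}{k_il_i\beta^2}\,\omega^2\,\eta|\eta|.$$
   If $\omega_*$ is large, it takes both a negative value and a value above $2$. Choose a compact subinterval $I_i$ on which its range is exactly $[1-\kappa,1+\kappa]$. On $I_i$ we have $\eta>0$ and $\eta\asymp1/\omega$. Set
   $$t_i=t_{i-1}+\sigma_*/\omega,\qquad \omega_i=\beta\omega/\eta,\qquad U_i=U_{i-1}[\,u\ \ e\,],\qquad T_i=m_il_{i-1}\omega^2\eta.$$
   These definitions give (a), the identities in (c), and
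   $$\ddot f_i(t_i)=k_il_i\omega_i^2\,\lambda_iU_i(\mu_i,1). \tag{6}$$

3. *The slope stays small.* On $I_i$ we have $P_{i-1}(\sigma_*)+\lambda_{i-1}(\mu_{i-1},1)=O(\epsilon)$. Hence
   $$\sigma_*=\bar\sigma(\mu_{i-1})+O(\epsilon),\qquad\lambda_{i-1}=\bar\lambda(\mu_{i-1})+O(\epsilon),\qquad\mu_i=G(\mu_{i-1})+O(\epsilon).$$
   This gives $|\mu_i|\le\mu_*$. Since $u=N(P_{i-1}'(\sigma_*))+O(\epsilon)$, it also gives (d).

4. *The next force.* Let $t=t_i+\sigma/\omega_i$, with complex $|\sigma|\le1/2$. By (5), $f_i^{(r)}=O(\omega^{r+2})$ there for $r\le3$. Taylor's formula gives
   $$f_i=T_iU_i\big[(\sigma,1)+O(1/\omega)\big].$$
   This completes (c). Since $|1+\sigma^2|\ge3/4$, the direction $q_i=f_i/\sqrt{f_i\cdot f_i}$ extends holomorphically to this disc, and equals $U_iQ(\sigma)+O(1/\omega)$.

   On $D_i$, Cauchy's estimates give $\dot q_i=O(\omega_i)$ and $\ddot q_i=\omega_i^2U_i[Q''(\sigma)+O(1/\omega)]$. Also, $\ddot f_i=\ddot f_i(t_i)+O(\omega^3)$ and $\ddot p_i=O(\omega^2)$. Equations (2) and (6) yield
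   $$\ddot p_{i+1}=l_i\omega_i^2U_i\big[Q''(\sigma)+\lambda_i(\mu_i,1)+O(\omega_i^{-1/2})\big],\qquad \dot p_{i+1}=O(\omega_i^{3/2}).$$
   By (1), $f_{i+1}=m_{i+1}\ddot p_{i+1}+O(\omega_i^{3/2})$. The constants do not depend on $i$, so (b) holds for $i+1$ when $\omega_*$ is large.

Any $\lambda\in\bigcap_iI_i$ has the stated properties. ∎

## IV. Thrust Bounds

**Result 1.** Fix $n\ge2$, any parameters as in Section II, and any $y^-,y^+\in\mathbb R^3$. There are a number $\bar\lambda$ and a family of smooth paths $Y_\lambda:\mathbb R\to\mathbb R^3$, affine in $\lambda$, equal to $y^-$ on $(-\infty,-1]$ and to $y^+$ on $[1,\infty)$, with the following properties.

(i) For all sufficiently small $\tau>0$ there is $\lambda(\tau)$, tending to $\bar\lambda$ as $\tau\to0$, such that $y(t)=Y_{\lambda(\tau)}(t/\tau)$ is realized by a taut motion from hover to hover. This motion satisfies

$$\|f_i(t)\|\ge m_1g\ \text{ for all } t \text{ and } i\le n,\qquad \max_t\|f_n(t)\|\asymp\tau^{-2^n}.$$

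(ii) For each fixed $\lambda\ne\bar\lambda$ close enough to $\bar\lambda$, the same holds for $y(t)=Y_\lambda(t/\tau)$ and small $\tau$, with $\tau^{-2n}$ in place of $\tau^{-2^n}$.

*Remark.* In both cases $\|y^{(r)}\|\lesssim\tau^{-r}$ for every $r\ge1$, and the tension margin is the same. A planner that checks only the orders of these quantities cannot tell the two cases apart.

*Proof.* Constants may now depend on $n$, the parameters, the path, and the order of differentiation, but not on $\tau$ or $t$.

**1) The path.** Work in a vertical plane containing $y^\pm$, and take $Q^\circ=Q$. Choose $\mu_0\neq0$ so small that

$$Q^{(2r)}(\bar\sigma_j)\cdot Q'''(\bar\sigma_j)\ne0,\qquad 2\le r\le n,\quad 0\le j\le n. \tag{7}$$

This is possible by Lemma 1(iii), since the $\bar\sigma_j$ are small and nonzero. Put $\bar\lambda=\bar\lambda(\mu_0)$. Choose a smooth planar path $Y$, equal to $y^\pm$ for $\pm x\ge1$, such that:

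- $Y(x)=Q(x)+\frac12\bar\lambda x^2(\mu_0,1)$ on a neighborhood of $[-\frac12,\frac12]$;
- $Y(x)=y^\pm+\exp(-1/(1-|x|))\,e_3$ for $x\in(-1,1)$ near $\pm1$;
- $Y^{(2i)}(x)\ne0$ for $|x|<1$ and $1\le i\le n$, except that $Y''(\bar\sigma_0)=0$.

The last condition holds near $[-\frac12,\frac12]$ by Lemma 1(i)–(ii). It holds near $\pm1$ by the formula in step 2.

On the remaining compact set, add a small polynomial of degree $2n$ times a cutoff that equals one on that set. There, the map from $x$ and the polynomial coefficients to $Y^{(2i)}(x)\in\mathbb R^2$ is a submersion. By Sard's theorem, almost every choice of coefficients avoids zero for all $x$ in the set. A small enough choice preserves the condition elsewhere.

Finally, set

$$Y_\lambda=Y+\tfrac12(\lambda-\bar\lambda)\chi(x)\,x^2(\mu_0,1),$$

where the smooth function $\chi$ equals one on $[-\frac12,\frac12]$ and is supported in $[-\frac34,\frac34]$. Let $\lambda(\tau)$ be given by Lemma 2 with $\omega_0=1/\tau$.

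**2) The two ends of the maneuver.** The function $\varphi(s)=e^{-1/s}$ satisfies $\varphi^{(r)}=s^{-2r}e^{-1/s}(1+O(s))$. Fix $s_0<1/4$ so small that the second formula of step 1 applies for $1-s_0\le|x|<1$, and that $0<\varphi^{(r)}\le\varphi^{(r+1)}$ on $(0,s_0]$ for $r\le2n$.

For $|t|\ge(1-s_0)\tau$ the tip moves vertically. As long as the preceding forces point upward, (1)–(2) give

$$f_i=\Big(g\sum_{j\le i}m_j+\sum_{r=1}^{2i}a_{ir}\,y_3^{(r)}\Big)e_3,$$

with constants $a_{ir}$ and $a_{i,2i}>0$. The term $r=2i$ is nonnegative, and it dominates the other terms of the second sum when $\tau$ is small. By induction, all forces point upward and $m_1g\le\|f_i\|\lesssim\tau^{-2n}$.

From now on, $|t|\le(1-s_0)\tau$.

**3) An expansion valid on all time scales.** Put $\delta_j=1/\omega_j\asymp\tau^{2^j}$, and define

$$\rho_j=\delta_j+|t-t_j|,\qquad w_{j,r}=\delta_j\rho_j^{-r-1},\qquad S_{i,r}=\sum_{j=0}^{i-1}w_{j,\,2(i-j)+r}.$$

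Since $\rho_j\lesssim\tau$, increasing $r$ by one multiplies $w_{j,r}$ and $S_{i,r}$ by a factor $\gtrsim1/\tau$. Moreover,

$$S_{i,0}\gtrsim\tau^{-2},\qquad S_{i+1,r}=S_{i,r+2}+w_{i,r+2}. \tag{8}$$

Let $\Gamma_0(t)=Y(t/\tau)$ and $\Gamma_j(t)=U_jQ(\omega_j(t-t_j))$ for $j\ge1$. Then $\|\Gamma_j^{(r)}\|\lesssim w_{j,r}$ for $r\ge1$. Define

$$M_1=m_1\ddot\Gamma_0,\qquad M_{i+1}=m_{i+1}\big(\ddot M_i/k_i+l_i\ddot\Gamma_i\big).$$

Thus $M_i=\sum_{j<i}K_{ij}\Gamma_j^{(2(i-j))}$ with constants $K_{ij}>0$, and $\|M_i^{(r)}\|\lesssim S_{i,r}$.

We prove by induction on $i\le n$ that, for every $r\ge0$ and uniformly in $t$ as $\tau\to0$,

$$\|(f_i-M_i)^{(r)}\|+\|(m_i\ddot p_i-M_i)^{(r)}\|=o(S_{i,r}),\qquad \|\dot p_i\|=o(S_{i,0}). \tag{9}$$

For $i=1$, this follows from $\lambda(\tau)\to\bar\lambda$. Assume (9) for $i$, and fix a small $\varepsilon>0$.

**4) The force away from $t_i$.** We claim that

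$$\|f_i\|\gtrsim S_{i,0}\qquad\text{when }|t-t_i|\ge\varepsilon\delta_{i-1}, \tag{10}$$

with a constant depending on $\varepsilon$. By (9), it suffices to prove this for $M_i$. For $i=1$ it holds because $Y''$ vanishes only at $\bar\sigma_0$, and $t_1/\tau\to\bar\sigma_0$.

Let $i\ge2$ and write $v_j=K_{ij}\Gamma_j^{(2(i-j))}$. By Lemma 1(i) and step 1, $\|v_j\|\asymp w_{j,2(i-j)}$, so $S_{i,0}\asymp\sum_j\|v_j\|$.

Suppose that $M_i=o(S_{i,0})$ along a sequence of pairs $(\tau,t)$ with $\tau\to0$. Pass to a subsequence on which each $\omega_j(t-t_j)$ converges in $[-\infty,\infty]$. Let $j\le i-1$ be the largest index for which the limit is finite, and call this limit $\sigma$. Such an index exists, since $j=0$ qualifies.

For $h\le j$ we have $\rho_h\asymp\delta_h$, and therefore

$$\|v_h\|\asymp\tau^{-2^{h+1}(i-h)}.$$

The number $2^{h+1}(i-h)$ strictly increases with $h$ up to $h=i-2$, and has the same value at $h=i-1$. There are two cases.

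*Case $j=i-1$.* Here $S_{i,0}\asymp\delta_{i-1}^{-2}$. The terms $v_h$ with $h\le i-2$ change by $o(\delta_{i-1}^{-2})$ between the times $t_i$ and $t$. Also, $M_i(t_i)=o(\delta_{i-1}^{-2})$ by (9) and Lemma 2(c). Consequently,

$$\delta_{i-1}^2U_{i-1}^{-1}M_i(t)\to K_{i,i-1}\big[Q''(\sigma)-Q''(\bar\sigma_{i-1})\big].$$

Since $|\sigma-\bar\sigma_{i-1}|\ge\varepsilon$, Lemma 1(ii) shows that the limit is nonzero. This is a contradiction.

*Case $j\le i-2$.* The terms with $h<j$ are negligible compared with $v_j$. Put $d=|t-t_{j+1}|$. For $h>j$ we have $\rho_h\asymp d$, so

$$\|v_h\|\asymp\delta_h\,d^{-2(i-h)-1}.$$

The terms with $h>j+1$ are thus negligible compared with $v_{j+1}$. Furthermore,

$$\|v_{j+1}\|/\|v_j\|\asymp\delta_j\delta_{j+1}(\delta_j/d)^{2(i-j)-1},\qquad d/\delta_j\to|\sigma-\bar\sigma_j|.$$

If $\sigma\ne\bar\sigma_j$, then $v_j$ dominates the sum, which is a contradiction.

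If $\sigma=\bar\sigma_j$, the direction of $U_j^{-1}v_j$ tends to that of $Q^{(2(i-j))}(\bar\sigma_j)$. By Lemmas 1(i) and 2(d), the direction of $U_j^{-1}v_{j+1}$ becomes orthogonal to $Q'''(\bar\sigma_j)$. By (7), the two directions stay away from being parallel. Hence $\|v_j+v_{j+1}\|\gtrsim\|v_j\|+\|v_{j+1}\|$, again a contradiction. This proves (10).

**5) The direction away from $t_i$.** Hölder's inequality gives $S_{i,a}/S_{i,0}\le(S_{i,r}/S_{i,0})^{a/r}$ for $1\le a\le r$. In the region of (10), equations (3), (8), and (9) then give

$$\|q_i^{(r)}\|\lesssim S_{i,r}/S_{i,0}=o(S_{i,r}),\qquad r\ge1.$$

In the same region $\rho_i\gtrsim\rho_{i-1}$. Hence $\|\Gamma_i^{(r)}\|\lesssim w_{i,r}=o(w_{i-1,r+2})=o(S_{i,r})$ as well.

**6) The force and the direction near $t_i$.** Let $x=(t-t_i)/\delta_{i-1}$, with $|x|\le\varepsilon$. By Lemma 2(b)–(c),

$$f_i=m_il_{i-1}\omega_{i-1}^2U_i\big[(0,\eta)+x\,b(x)\big].$$

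Here $\eta\asymp\delta_{i-1}$, the function $b$ is holomorphic and uniformly bounded on $|x|\le1/8$, and $b(0)=(\beta,0)$ with $\beta$ close to $3$. For small $\varepsilon$, the bracket has norm $\asymp\eta+|x|$. In particular,

$$\|f_i\|\gtrsim\omega_{i-1}. \tag{11}$$

Note that $\Gamma_i=U_iN((0,\eta)+x\,b(0))$. We claim that, with a constant independent of $\varepsilon$,

$$\Big\|\frac{d^r}{dx^r}(q_i-\Gamma_i)\Big\|\lesssim1+\eta\,(\eta+|x|)^{-r}. \tag{12}$$

For $|x|\le\eta$, use the variable $s=x/\eta$. The vectors $(0,1)+s\,b(\eta s)$ and $(0,1)+s\,b(0)$ are bounded away from zero, and differ by $O(\eta)$ in every $C^r$ norm. This gives (12).

For $|x|\ge\eta$, put $H(x,\zeta)=N(b(x)+(0,\zeta))$, which has uniformly bounded derivatives for $|\zeta|\le1$. Taylor's formula gives

$$H(x,\zeta)-H(0,\zeta)=H(x,0)-H(0,0)+x\zeta\,\widetilde H(x,\zeta),$$

where $\widetilde H$ also has uniformly bounded derivatives. Setting $\zeta=\eta/x$, we get

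$$q_i-\Gamma_i=\operatorname{sgn}(x)\,U_i\big[H(x,0)-H(0,0)+\eta\widetilde H(x,\eta/x)\big],$$

and (12) follows by differentiation.

In this region, $w_{i,r}\asymp\delta_{i-1}^{-r}\eta(\eta+|x|)^{-r-1}$ and $S_{i,r}\gtrsim\delta_{i-1}^{-r-2}$. Returning to the variable $t$, (12) gives

$$\|(q_i-\Gamma_i)^{(r)}\|\lesssim\delta_{i-1}^2S_{i,r}+(\eta+\varepsilon)\,w_{i,r}.$$

**7) Closing the induction.** By (10) and (11), $f_i$ never vanishes, so $q_i$ is smooth. Combine steps 5 and 6, letting first $\tau\to0$ and then $\varepsilon\to0$. Uniformly in $t$,

$$\|(q_i-\Gamma_i)^{(r)}\|=o(S_{i,r}+w_{i,r}),\qquad r\ge1.$$

Differentiating (2) and using (8) gives the estimates (9) for $\ddot p_{i+1}$ and $\dot p_{i+1}$. In (1), the $r$-th derivatives of $f_i$, of the weight, and of $c_{i+1}\dot p_{i+1}$ are all $o(S_{i+1,r})$. Thus (9) also holds for $f_{i+1}$.

**8) Proof of (i).** For small $\tau$, step 2, (10), and (11) give $\|f_i\|\ge m_1g$ at all times. Moreover,

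$$S_{n,0}\le\sum_{j<n}\delta_j^{-2(n-j)}\asymp\tau^{-2^n}.$$

Together with (9) and step 2, this bounds the thrust from above. At $t=t_n+\varepsilon\delta_{n-1}$, (10) gives $\|f_n\|\gtrsim\delta_{n-1}^{-2}\asymp\tau^{-2^n}$.

The thrust is smooth, nonzero, planar, and upward at both ends. It is therefore realized by a smooth rotation of the quadrotor about the normal to the plane, from hover to hover.

**9) Proof of (ii).** For $\lambda$ close to $\bar\lambda$, the only possible zeros of the functions $Y_\lambda^{(2i)}$ in $(-1,1)$ are zeros of $Y_\lambda''$ near $\bar\sigma_0$. The uniqueness of $(\bar\sigma(\mu_0),\bar\lambda(\mu_0))$ excludes them when $\lambda\neq\bar\lambda$.

On $|t|\le(1-s_0)\tau$, induction in (1)–(2) now gives

$$f_i=K_{i0}\,\tau^{-2i}\big[Y_\lambda^{(2i)}(t/\tau)+o(1)\big],$$

together with all derivatives in $t/\tau$. Indeed, this estimate makes the derivatives of $q_i$ in $t/\tau$ bounded, so $q_i$ is a lower-order term in (2). Step 2 is unchanged. ∎

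In Result 1, how small $\tau$ must be depends on $n$. The next result keeps the trajectory fixed while the number of masses grows.

**Result 2.** Consider an infinite sequence of parameters with $m_i,k_i,l_i\in[1/\Lambda,\Lambda]$ and $c_i,g\in[0,\Lambda]$. There is a polynomial $y$ of degree five, with coefficients bounded in terms of $\Lambda$ alone, with the following property. For every $n\ge2$, attach a quadrotor of any mass $m_R$ to the cable formed by the first $n$ masses. Then there is an interval $J_n\subset[-1,1]$ on which (1)–(2) give tensions of at least $1$ in all springs, and

$$\max_{t\in J_n}\|\text{thrust}(t)\|\ge2^{2^n}.$$

*Remark.* No tension margin is claimed outside $J_n$. The result also covers the refinement of a uniform cable of fixed total mass, length, axial stiffness, and drag. Choose units in which the mass, stiffness, and rest length of one segment equal one. Then $\Lambda$ is independent of $n$, and so is the unit of force. In the original units, the coefficients of $y$ are $O(n^4)$.

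*Proof.* Apply Lemma 2 with the polynomial $Q^\circ$, with $\mu_0=0$, and with a large $\omega_0$ depending only on $\Lambda$. Let $J_n=D_{n-1}\cap\mathbb R$. By (a) and (c), $\|f_i\|\asymp\omega_{i-1}$ on $J_n$ for all $i<n$, so these tensions exceed $1$.

The first component of $Q''(1/4)$ is less than $-0.6$. Hence (5) gives $\|\ddot p_n\|\gtrsim\omega_{n-1}^2$ at the right endpoint of $J_n$. The thrust is $f_{n-1}+(m_n+m_R)(\ddot p_n+ge_3)$, so its norm there is $\gtrsim\omega_{n-1}^2$.

By (a), $\omega_i\ge a\,\omega_{i-1}^2$ for some $a=a(\Lambda)>0$. Therefore $(a\omega_{n-1})^2\ge(a\omega_0)^{2^n}$, and it suffices to take $\omega_0$ large. ∎

We finally show that the worst case grows no faster than doubly exponentially.

**Result 3.** Fix $n\ge2$, the parameters, and constants $C_0,T_0>0$. Suppose that, at some instant of a taut motion in $\mathbb R^3$, and for some $0<\tau\le1$,

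$$\|y^{(r)}\|\le C_0\tau^{-r}\quad(1\le r\le2n),\qquad\|f_i\|\ge T_0\quad(i<n).$$

Then, at that instant,

$$\|f_n\|\le C\,\tau^{-\nu_n},\qquad \nu_n=(1+\sqrt2)^n+(1-\sqrt2)^n,$$

where $C$ depends only on $n$, the parameters, $C_0$, and $T_0$.

*Remark.* A direct use of (3) lets each spring cube the frequency, which gives the exponent $2\cdot3^{n-1}$. The improvement comes from the fact that a spring that turns too fast makes the next force large.

*Proof.* Write $F_i=\|f_i\|$, and define

$$W_1=\tau^{-1},\quad B_1=\tau^{-2},\qquad W_{i+1}=B_iW_i,\quad B_{i+1}=B_iW_i^2.$$

Then $1\le W_i\le B_i\le W_i^2$, and $W_{i+1}\ge W_i^2$. Also, $W_{i+2}=W_{i+1}^2W_i$, which gives $W_n^2=\tau^{-\nu_n}$. We prove that, for $0\le r\le2(n-i)$,

$$\|\dot p_i\|\lesssim B_i,\qquad\|p_i^{(r+2)}\|+\|f_i^{(r)}\|\lesssim W_i^{r+2}, \tag{13}$$

$$\|f_i^{(r)}\|\lesssim(F_i+B_i)W_i^r. \tag{14}$$

Both hold for $i=1$, and (13) for $i=n$ is the claim. Assume them for some $i<n$.

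1. Since $F_i\ge T_0$, (14) gives $\|f_i^{(r)}\|/F_i\lesssim W_{i+1}^r$. By (3), $\|q_i^{(r)}\|\lesssim W_{i+1}^r$. Equations (1)–(2) then give (13) for $i+1$; for the velocity, use $W_i^3\le B_{i+1}$.

2. For $r=0$, (14) is trivial. For $r\ge1$, (1)–(2) give
$$f_{i+1}^{(r)}=m_{i+1}l_i\,q_i^{(r+2)}+O(W_i^{r+4}+W_{i+1}^{r+1}).$$
The remainder is $O(B_{i+1}W_{i+1}^r)$. It remains to show
$$\|q_i^{(r+2)}\|\lesssim(F_{i+1}+B_{i+1})W_{i+1}^r. \tag{15}$$
If $F_i\ge B_i$, then (3) and (14) give $\|q_i^{(r+2)}\|\lesssim W_i^{r+2}$, which suffices.

3. Suppose $F_i<B_i$. Then $\|f_i^{(a)}\|\lesssim B_{i+1}W_i^{a-2}$ for $a\ge2$. Solving (1)–(2) for $\ddot q_i$ gives
$$\|\ddot q_i\|\lesssim F_{i+1}+B_{i+1}.$$
In the chain rule for $q_i^{(s)}$, $s\ge2$, separate the term that contains only first derivatives of $f_i$:
$$L_s=\frac{d^s}{d\theta^s}N(f_i+\theta\dot f_i)\Big|_{\theta=0}.$$
Every other term contains some $f_i^{(a)}$ with $a\ge2$. Hence $q_i^{(s)}=L_s+O(B_{i+1}W_{i+1}^{s-2})$, and in particular $\|L_2\|\lesssim F_{i+1}+B_{i+1}$.

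4. If $\dot f_i$ is parallel to $f_i$, then $L_s=0$. Otherwise, $N(f_i+\theta\dot f_i)$ is an isometric image of $Q(\sigma+\xi\theta)$, where $\xi/\sqrt{1+\sigma^2}=\|\dot f_i\|/F_i$. Lemma 1(i) gives
$$\|L_s\|\lesssim\|L_2\|\,(\|\dot f_i\|/F_i)^{s-2}\lesssim(F_{i+1}+B_{i+1})W_{i+1}^{s-2}.$$
Taking $s=r+2$ proves (15). ∎

## V. Discussion

Consider the smallest exponent of $1/\tau$ for which a bound of the kind in Result 3 holds, with a margin $T_0\le m_1g$. Results 1 and 3 place it between $2^n$ and $\nu_n$. Table I compares these values with the linear prediction.

| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Linearized model | 4 | 6 | 8 | 10 | 12 |
| Attained (Result 1) | 4 | 8 | 16 | 32 | 64 |
| Upper bound (Result 3) | 6 | 14 | 34 | 82 | 198 |

*Table I: Exponent of $1/\tau$ in the peak thrust.*

The gap between the bases $2$ and $1+\sqrt2$ is not closed here. Since $(b_1)$ is a subclass of the free-flying systems $(b)$ of [1], the lower bound also restricts any estimate claimed for that whole class.

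The lower bounds concern exact tracking in the worst case. They rely on a tuned output, and Result 1(ii) shows that nearby paths behave as the linear model predicts. The motions also stretch the springs far beyond the range in which a real cable is Hookean. They therefore describe what the flat parametrization can return to a planner, not a maneuver that could be flown.

The cancellation in Lemma 2 uses both terms $f_i/k_i$ and $l_iq_i$ of (2). With zero rest lengths the recursion is linear and the phenomenon disappears. The construction does not apply to the rigid links of [5], [6], and we make no claim about them.

## VI. Conclusions

This work bounded the thrust required by the flat parametrization of an elastic cable hanging from one quadrotor. Under bounds on the output derivatives and a fixed tension margin, the worst-case exponent lies between $2^n$ and $(1+\sqrt2)^n+1$, whereas the linearized model gives $2n$. No quantitative version of the flatness theorem based on these hypotheses alone can therefore be singly exponential in the number of masses. The exact base of the exponent and the cost of approximate tracking remain open.
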